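# A decidability dichotomy for similarity-based unification of order-sorted feature terms with permuted features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-Sorted Feature (OSF) logic describes objects by record-like terms, which are compared by unification. A natural form of approximate unification lets similar sorts match and gives, for each similar pair, a permutation saying which features correspond. We determine when this problem is decidable over rational trees, for every finite signature with a similarity on its minimal sorts. Let $\nu$ be the least similarity degree, and let $\kappa$ be the greatest degree at which the permutations around some cycle of similar sorts fail to compose to the identity. Unifiability with degree at least $\beta$ is undecidable if $\nu<\beta\le\kappa$, and is in NP otherwise. Undecidability already occurs with four minimal sorts and two features. For proximity relations, which need not be transitive, the problem is in EXPTIME if $\beta>\kappa$, and is undecidable if $\beta\le\kappa$ and the $\beta$-cut is disconnected. We also treat finite first-order terms, over finite signatures with a constant in which similar symbols have equal arity. There, similarity-based unification is in P if $\beta>\kappa$ and is NEXPTIME-complete otherwise.

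## 1. Introduction

Order-Sorted Feature (OSF) logic is a knowledge representation language built from *sorts*, which stand for classes, and *features*, which stand for attributes [3]. Its central operation is the unification of OSF terms. Milanese and Pasi [14] gave the logic a fuzzy semantics and showed that the ordinary unification procedure still applies when the subsumption order on sorts is fuzzy. They later added a similarity between sorts [15] and implemented the resulting reasoner [16].

This line of work grew out of an attempt to extend to OSF terms the fuzzy unification of Aït-Kaci and Pasi [1, 2], in which similar symbols may list their arguments in different orders. In [14, 15], however, a feature only matches itself. This work determines what happens when features may be permuted too.

**Similar sorts with permuted features.** Consider the sorts *sale*, *purchase* and *trade*, with the features *agent* and *partner*. A sale resembles a purchase with the roles exchanged, and both resemble a trade:

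$$
\begin{aligned}
\mathit{sale}(\mathit{agent}\to X,\ \mathit{partner}\to Y)&\ \sim_{0.9}\ \mathit{purchase}(\mathit{agent}\to Y,\ \mathit{partner}\to X),\\
\mathit{sale}(\mathit{agent}\to X,\ \mathit{partner}\to Y)&\ \sim_{0.7}\ \mathit{trade}(\mathit{agent}\to X,\ \mathit{partner}\to Y),\\
\mathit{purchase}(\mathit{agent}\to X,\ \mathit{partner}\to Y)&\ \sim_{0.7}\ \mathit{trade}(\mathit{agent}\to X,\ \mathit{partner}\to Y).
\end{aligned}
$$

Add a fourth sort, *person*, similar only to itself. Two OSF terms are *$\beta$-unifiable* if they have instances that are similar with degree at least $\beta$. We will see that, in this signature, $0.7$-unifiability is undecidable.

**The dichotomy.** In the example, going from *sale* through *trade* and *purchase* back to *sale* exchanges the two features. We call such a cycle *incoherent*, and write $\kappa$ for the greatest degree at which one exists.

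Our main result (Theorem 6.2) concerns any finite signature with a reflexive and symmetric fuzzy relation on its minimal sorts, and a feature permutation for each related pair. Instances are rational trees over these sorts.

- If $\beta>\kappa$, then $\beta$-unifiability is decidable.
- If $\beta\le\kappa$, and the pairs of degree at least $\beta$ do not connect all the minimal sorts, then it is undecidable.

For transitive relations the remaining case is trivial, so their classification is complete (Corollary 6.3). The theorem applies to each signature individually: the machine being simulated is encoded in the two terms, and any incoherent cycle suffices to run it. No sort definitions are used, so the cause differs from that of the undecidability of OSF theory unification [4].

**Application to first-order fuzzy unification.** Sessa [20] introduced an efficient unification algorithm for similar function symbols. Aït-Kaci and Pasi added argument mappings, first without a condition on their composition [1] and then with one [2]. Kutsia and Pau gave complete algorithms for non-transitive relations on finite terms [11], later allowing argument correspondences that include all permutations [18].

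Theorem 6.4 shows that the composition condition is exactly what makes the problem tractable. Fix a finite signature with a constant, and a similarity that relates symbols of equal arity through permutations. Then $\beta$-unifiability of finite terms is in P if $\beta>\kappa$, and NEXPTIME-complete otherwise. In the second case no complete algorithm runs in polynomial time.

**Techniques.** The upper bounds adapt methods for structural subtyping [8, 17, 24]. The lower bound has three steps.

1. An incoherent cycle yields a finite graph with a symmetry that fixes no nonempty subset of a neighborhood. This graph can therefore express every Boolean relation. Here we follow the fixed-point argument that Meyer and Opršal [13], building on Larose and Zádori [12], used for graph coloring.
2. Approximate equations can force a tree to be an array with a prescribed skeleton and free contents. This develops the rigidity of structures without dominated points, which goes back to Stong [21] and is used for subtyping by Tiuryn [23].
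3. One tree can be read as an array in two ways whose addresses differ by one. This gives grids on which computations can be written. Tiling problems on graphs generated by such tree automorphisms were studied by Bartholdi [5].

**Structure of the paper.** Section 2 defines the problems, and Section 3 treats coherent signatures. Section 4 obtains Boolean gadgets from an incoherent cycle, and Section 5 applies them to arrays. Section 6 states the dichotomies. Appendix A lists the notation, Appendix B states the external results that we use, and Appendices C–F contain the proofs.

## 2. Aligned signatures and approximate unification

We write $[k]=\{1,\dots,k\}$, and $\wedge$ for the minimum. Permutations compose from right to left.

**Definition 2.1 (Aligned signature).** An *aligned signature* is a finite set $\Sigma$ of symbols with arities, together with:

1. a *proximity* ${\sim}:\Sigma^2\to[0,1]$, i.e., a symmetric function with ${\sim}(s,s)=1$, which is positive only on symbols of equal arity;
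2. for all $s,t$ of arity $k$ with ${\sim}(s,t)>0$, a permutation $\pi_{st}$ of $[k]$, where $\pi_{ss}=\mathrm{id}$ and $\pi_{ts}=\pi_{st}^{-1}$.

The proximity is a *similarity* if ${\sim}(s,u)\ge{\sim}(s,t)\wedge{\sim}(t,u)$ for all $s,t,u$. For $\beta\in(0,1]$, the *cut* $G_\beta$ is the reflexive graph on $\Sigma$ in which $s$ and $t$ are adjacent when ${\sim}(s,t)\ge\beta$.

A *tree* is a finite or infinite ground term over $\Sigma$. It is *rational* if it has finitely many distinct subtrees.

**Definition 2.2 (Closeness of trees).** The relation $\approx_\beta$ is the greatest relation on trees such that $s(T_1,\dots,T_k)\approx_\beta t(U_1,\dots,U_l)$ implies

$$
{\sim}(s,t)\ge\beta\qquad\text{and}\qquad T_i\approx_\beta U_{\pi_{st}(i)}\ \text{ for all }i\in[k].
$$

When $\beta$ is fixed, we write $\approx$ and call related trees *close*.

**Definition 2.3 (Incoherence degree).** The *product* of a walk $s_0,\dots,s_n$ in $G_\beta$ is $\pi_{s_{n-1}s_n}\cdots\pi_{s_0s_1}$. A subgraph is *coherent* if each of its closed walks has product $\mathrm{id}$. The *incoherence degree* $\kappa$ is the greatest $\beta$ for which $G_\beta$ is incoherent, or $0$ if there is none.

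For a similarity, coherence of $G_\beta$ just means that $\pi_{tu}\pi_{st}=\pi_{su}$ on every triangle.

We now recall the setting of [14]. A fuzzy OSF signature has a finite fuzzy lattice $(\mathcal S,\preceq)$ of sorts, with bounds $\bot\ne\top$, and a set of features, here $\{f_1,\dots,f_k\}$. A *normal OSF term* $\psi$ can be viewed as a finite rooted graph. Each node $X$, called a *tag*, has a sort $\mathit{Sort}(X)\neq\bot$ and at most one outgoing edge for each feature.

**Definition 2.4 (Aligned OSF signature).** A sort $s\ne\bot$ is *minimal* if ${\preceq}(t,s)>0$ holds only for $t\in\{s,\bot\}$. An *aligned OSF signature* is a fuzzy OSF signature together with an aligned signature whose symbols are the minimal sorts, all with arity $k$.

The rational trees form a fuzzy OSF interpretation in the sense of [14]. The feature $f_i$ selects the $i$-th child, and a tree with root $t$ belongs to the sort $s$ with degree ${\preceq}(t,s)$. Thus $[\![\psi]\!](T)$ is computed as follows. If there are trees $T_X$, one for each tag, that respect the edges of $\psi$ and assign $T$ to its root, then

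$$
[\![\psi]\!](T)=\min_X\ {\preceq}\big(\mathrm{root}(T_X),\mathit{Sort}(X)\big).
$$

Otherwise $[\![\psi]\!](T)=0$.

**Definition 2.5 ($\beta$-unifiability).** Two normal OSF terms $\psi_1,\psi_2$ without common tags are *$\beta$-unifiable* if there are rational trees $T_1\approx_\beta T_2$ with $[\![\psi_i]\!](T_i)\ge\beta$ for $i=1,2$.

Two finite first-order terms $t_1,t_2$ over an aligned signature are *$\beta$-unifiable* if $t_1\sigma\approx_\beta t_2\sigma$ for some substitution $\sigma$ of finite trees for variables.

In both problems the signature and $\beta$ are fixed, and the two terms are the input. First-order terms are written without sharing of subterms.

**Remark 1.** If $\sim$ is equality, two OSF terms are $\beta$-unifiable for some $\beta>0$ exactly when their ordinary unification succeeds. A common instance satisfies the constraints of both terms. Conversely, a unifier yields a common instance once its sorts are lowered to minimal ones and its missing features are filled in.

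## 3. Coherent signatures

Coherent permutations can be removed by renumbering the arguments of each symbol.

**Lemma 3.1 (Straightening).** *The cut $G_\beta$ is coherent if and only if there are permutations $\eta_s$ with $\eta_s=\eta_t\pi_{st}$ for all adjacent $s,t$. In that case, let $\widetilde T$ be obtained from $T$ by moving, at each node labeled $s$, the $i$-th child to position $\eta_s(i)$. Then $T\approx_\beta U$ if and only if $\widetilde T$ and $\widetilde U$ have the same positions and carry adjacent symbols at each of them.*

The permutations $\eta_s$ can be read off a spanning forest and then checked on the other edges. Hence $\kappa$ is computable from the signature in polynomial time.

**Proposition 3.2 (Upper bounds).** *Let $\beta>\kappa$.*

1. *$\beta$-unifiability of OSF terms is in EXPTIME, and in NP if $\sim$ is a similarity.*
2. *Over a signature with a constant, $\beta$-unifiability of first-order terms is in PSPACE, and in P if $\sim$ is a similarity.*

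## 4. Frames and Boolean gadgets

In this section and the next we fix $0<\beta\le\kappa$ and an incoherent component $C$ of $G_\beta$. Its symbols have a common arity $k\ge2$.

### 4.1. The reduced signature

**Definition 4.1 (Domination).** Let $s,x$ be distinct symbols of $C'\subseteq C$. We say that $x$ *dominates* $s$ in $C'$ if every $t\in C'$ adjacent to $s$, including $s$ itself, is adjacent to $x$ and satisfies $\pi_{xt}\pi_{sx}=\pi_{st}$.

Delete dominated symbols from $C$, one at a time, until none is left, and call the result $C_0$. The *reduced signature* $\Sigma_0$ consists of $C_0$, a new constant $\mathit{nil}$, and a new binary symbol written $[\cdot,\cdot]$. Each new symbol is adjacent only to itself.

A *system* is a finite set of equations $t\approx t'$ between finite terms over $\Sigma_0$. It is *separated* if no variable occurs both in a left-hand side and in a right-hand side. We then speak of *left* and *right* variables.

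**Lemma 4.2 (Reduction).** *The graph $C_0$ is connected and incoherent. Moreover, there are polynomial-time reductions:*

1. *from solvability of systems in finite trees to $\beta$-unifiability of first-order terms over $\Sigma$, if $\Sigma$ has a constant;*
2. *from solvability of separated systems in rational trees to $\beta$-unifiability of acyclic OSF terms, if $\Sigma$ comes from an aligned OSF signature and $G_\beta$ is disconnected.*

Until the end of Section 5, all trees are over $\Sigma_0$.

### 4.2. Frames

A frame is a symbol together with a naming of its argument positions.

**Definition 4.3 (Frame graph).** A *frame* is a pair $(s,\alpha)$, where $s\in C_0$ and $\alpha$ is a permutation of $[k]$. Two frames $(s,\alpha)$ and $(t,\alpha')$ are *adjacent* if $s,t$ are adjacent and $\alpha=\alpha'\pi_{st}$. For a frame $h=(s,\alpha)$ we put

$$
h\{V_1,\dots,V_k\}=s(V_{\alpha(1)},\dots,V_{\alpha(k)}).
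$$

Fix $s_0\in C_0$ on an incoherent closed walk, and let $h_0=(s_0,\mathrm{id})$. The graph $H$ is the connected component of $h_0$. The set of frames adjacent to $h$, which includes $h$, is denoted $N(h)$.

It follows directly that, for adjacent frames $h,h'$,

$$
h\{V_1,\dots,V_k\}\approx h'\{V'_1,\dots,V'_k\}\iff V_a\approx V'_a\ \text{ for all }a\in[k].\tag{1}
$$

**Example 4.4 (Frame graph).** In the signature of the introduction, with $\beta=0.7$, no sort is dominated and $H$ is the hexagon

$$
\mathit{sale}(1,2),\ \mathit{trade}(1,2),\ \mathit{purchase}(1,2),\ \mathit{sale}(2,1),\ \mathit{trade}(2,1),\ \mathit{purchase}(2,1).
$$

In particular, closeness of trees is not transitive, although $\sim$ is. ▷

**Lemma 4.5 (Properties of frames).**

1. *The set $N(s,\alpha)$ has exactly one frame for each symbol of $C_0$ adjacent to $s$.*
2. *If $N(h)\subseteq N(h')$, then $h=h'$.*
3. *There is a permutation $\gamma$ of prime order $p$ such that $\gamma(s,\alpha)=(s,\gamma\alpha)$ defines an automorphism of $H$.*

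We fix such $\gamma$ and $p$.

### 4.3. Gadgets

**Definition 4.6 (Gadget).** A *gadget* is a finite bipartite graph with *left* and *right* vertices. Some left vertices are *pinned* to frames of $H$, and every vertex is connected to a pinned one. A list of distinct unpinned left vertices is designated as the *ports*. A *coloring* is a map from the vertices to $H$ that respects the pins and sends edges to adjacent frames.

**Theorem 4.7 (Boolean gadgets).** *There are disjoint nonempty sets $B_0,B_1\subseteq H$ with the following property. For every nonempty $\rho\subseteq\{0,1\}^n$ there is a gadget whose colorings, restricted to the ports, form the set*

$$
\widehat\rho=\bigcup_{(b_1,\dots,b_n)\in\rho}B_{b_1}\times\dots\times B_{b_n}.
$$

## 5. Rigid arrays

We want to apply a gadget at all addresses of an array at once. The difficulty is that a solution may choose its own symbols, and thereby choose which subtrees are compared. We prevent this by marking the children of each node.

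Fix distinct finite trees $A_1,\dots,A_k$ built from $\mathit{nil}$ and $[\cdot,\cdot]$, and put $\langle h\rangle=h\{A_1,\dots,A_k\}$. Each $A_a$ is close only to itself. Hence the trees close to $\langle h\rangle$ are exactly the $\langle h'\rangle$ with $h'\in N(h)$.

**Definition 5.1 (Markers and nodes).** Choose a representative $a$ of each orbit of $\gamma$ on $[k]$. For $g\in H$, define the *markers*

$$
M_a(g)=[A_a,\mathit{nil}]\ \text{ if }\gamma a=a,\qquad M_{\gamma^ia}(g)=[A_a,\langle\gamma^{-i}g\rangle]\ \text{ for }0\le i<p\text{ otherwise}.
$$

For $l,h,g\in H$, define

$$
\mathit{node}(l,h,g;V_1,\dots,V_k)=\big[\langle l\rangle,\ h\{[M_1(g),V_1],\dots,[M_k(g),V_k]\}\big].
$$

**Lemma 5.2 (Rigidity of nodes).** *Let $h,g\in H$. Suppose that $T\approx\mathit{node}(l_j,h_j,g_j;V^j_1,\dots,V^j_k)$ for all $j\in J$, where $\{(h_j,g_j):j\in J\}=N(h)\times N(g)$. Then $T=\mathit{node}(l,h,g;T_1,\dots,T_k)$, where $l$ is adjacent to every $l_j$, and $T_a\approx V_a^j$ for all $a$ and $j$.*

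The set $W$ of *addresses* is either $[k]^*$ (the *infinite case*) or the set of words over $[k]$ of length at most some bound $L$ (the *finite case*). A function on $W$ is *regular* if a finite automaton computes it.

Choose a nontrivial orbit of $\gamma$ and call its elements the *digits* $\bar0,\dots,\overline{p-1}$, numbered so that $\gamma$ adds one modulo $p$. For $j\in\{1,2\}$, the *carry* $e_j(w)$ is $1$ if $|w|+1\equiv j\pmod 2$ and all letters of $w$ in positions congruent to $j$ modulo $2$ equal $\overline{p-1}$. Otherwise it is $0$. Positions are counted from $1$. Put $e=(e_1,e_2)$, and define length-preserving bijections $\tau_j$ by

$$
\tau_j(\varepsilon)=\varepsilon,\qquad\tau_j(wa)=\tau_j(w)\,\gamma^{e_j(w)}(a).
$$

A word of $2n$ digits represents a point $(x,y)\in\{0,\dots,p^n-1\}^2$. The odd positions hold $x$ and the even positions hold $y$, with the least significant digit first. On these words, $\tau_1$ increments $x$ and $\tau_2$ increments $y$, modulo $p^n$.

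**Definition 5.3 (Layouts and arrays).** A *layout* is a function $r:\{0,1\}^2\to H^2$. Two layouts are *adjacent* if they are adjacent in each of their eight coordinates. Given a *content* $\lambda:W\to H$, the *array* $\mathit{Arr}(r,\lambda)$ is the tree $T_\varepsilon$ determined by

$$
T_w=\mathit{node}\big(\lambda(w),r(e(w));T_{w1},\dots,T_{wk}\big)\ \text{ for }w\in W,\qquad T_w=\mathit{nil}\ \text{ for }w\notin W.
$$

It *stores* $b:W\to\{0,1\}$ *in layout* $r$ if $\lambda(w)\in B_{b(w)}$ for all $w$.

The layouts form a finite connected reflexive graph. An array and its layout determine its content, and an array with regular content is rational. We single out three layouts:

$$
r_0(e)=(h_0,h_0),\qquad r_j(e)=(\gamma^{-e_j}h_0,\gamma^{-e_j}h_0)\quad(j=1,2).
$$

**Lemma 5.4 (Properties of arrays).**

1. *For adjacent $r,r'$, we have $\mathit{Arr}(r,\lambda)\approx\mathit{Arr}(r',\lambda')$ if and only if $\lambda(w)$ and $\lambda'(w)$ are adjacent for all $w\in W$.*
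2. *If $T$ is close to an array with layout $r'$ for every $r'$ adjacent to $r$, then $T$ is an array with layout $r$.*
3. *$\mathit{Arr}(r_0,\lambda)=\mathit{Arr}(r_j,\lambda\circ\tau_j)$ for $j=1,2$.*

A *parameter* is an array $\mathit{Arr}(r,\mu\circ b)$, where $\mu:\{0,1\}\to H$ and $b:W\to\{0,1\}$ is given by a deterministic automaton. The next lemma allows us to use parameters as left-hand sides in separated systems.

**Lemma 5.5 (Defining parameters).** *For each parameter one can construct a separated system with a unique solution, in which a designated left variable equals that parameter. The solution is rational, and it is finite in the finite case. The construction takes time polynomial in the size of the automaton and, in the finite case, in $L$.*

**Proposition 5.6 (Pointwise constraints).** *Let $r^1,\dots,r^n$ be pairwise adjacent layouts, and let $\rho\subseteq\{0,1\}^n$ be nonempty. There is a separated system, with $X_1,\dots,X_n$ among its left variables, such that values of $X_1,\dots,X_n$ extend to a solution if and only if:*

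- *each $X_i$ stores some $b_i$ in layout $r^i$; and*
- *$(b_1(w),\dots,b_n(w))\in\rho$ for all $w\in W$.*

*The extension can be chosen rational if the contents of the $X_i$ are regular, and finite in the finite case.*

**Corollary 5.7 (Shifts).** *For $j=1,2$, a separated system with left variables $X,Y$ expresses that $X$ stores some $b$, and $Y$ stores $b\circ\tau_j$, both in layout $r_0$. The same assertions about rational and finite extensions hold.*

## 6. The dichotomy

Shifts and pointwise constraints suffice to describe computations.

**Proposition 6.1 (Simulation).** *Over the reduced signature of any incoherent component, solvability of separated systems in rational trees is $\Sigma^0_1$-hard, and solvability of systems in finite trees is NEXPTIME-hard.*

**Theorem 6.2 (OSF terms).** *Fix an aligned OSF signature and $\beta\in(0,1]$.*

1. *If $\beta>\kappa$, then $\beta$-unifiability is in EXPTIME.*
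2. *If $\beta\le\kappa$ and $G_\beta$ is disconnected, then $\beta$-unifiability is $\Sigma_1^0$-complete, and hence undecidable, even for acyclic terms.*

**Corollary 6.3 (Classification of similarities).** *Fix an aligned OSF signature whose proximity is a similarity with least value $\nu$. Then $\beta$-unifiability is $\Sigma^0_1$-complete if $\nu<\beta\le\kappa$, and is in NP for every other $\beta\in(0,1]$.*

**Theorem 6.4 (First-order terms).** *Fix an aligned signature with a constant and $\beta\in(0,1]$.*

1. *If $\beta>\kappa$, then $\beta$-unifiability of first-order terms is in PSPACE, and in P if $\sim$ is a similarity.*
2. *If $\beta\le\kappa$, then it is NEXPTIME-complete.*

**Example 6.5 (Dichotomy).** The signature of the introduction has $\nu=0$ and $\kappa=0.7$. Its OSF problem is thus undecidable exactly for $\beta\le0.7$. If *person* is read as a constant and the other three sorts as binary function symbols, the first-order problem is NEXPTIME-complete for $\beta\le0.7$ and is in P for $\beta>0.7$. ▷

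## 7. Conclusion

For similarities on minimal sorts with feature permutations, we have classified the decidability of approximate OSF unification for every finite signature and every degree. The criterion can be checked in polynomial time. A reasoner can therefore compute $\kappa$ in advance and offer complete unification above it. At degrees $\beta\le\kappa$ this is impossible unless all minimal sorts are similar with degree at least $\beta$.

Three questions are not settled here. One is the OSF problem for non-transitive proximities whose cut is both connected and incoherent. Another is the exact complexity of each coherent signature. The last is the classification of individual signatures whose correspondences may discard features.

## Appendix A. Table of symbols

| Symbol | Meaning |
|---|---|
| $\sim$, $\pi_{st}$ | Proximity and argument permutations |
| $G_\beta$, $\approx_\beta$ | Cut of the proximity and closeness of trees |
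| $\kappa$, $\nu$ | Incoherence degree and least value of $\sim$ |
| $C_0$, $\Sigma_0$ | Reduced component and reduced signature |
| $H$, $N(h)$ | Frame graph and closed neighborhood |
| $\gamma$, $p$ | Symmetry of $H$ and its prime order |
| $B_0$, $B_1$ | Sets of frames representing the two bits |
| $W$, $e_j$, $\tau_j$ | Addresses, carries and increments |
| $\mathit{Arr}(r,\lambda)$ | Array with layout $r$ and content $\lambda$ |

## Appendix B. Polymorphisms, topology and computability

A *polymorphism* of a relational structure is an operation on its domain that preserves each relation when applied coordinatewise. An $n$-ary operation $t$ is *Taylor* if $t(x,\dots,x)=x$ and, for each $i\in[n]$, it satisfies an identity

$$
t(x_{a_i(1)},\dots,x_{a_i(n)})=t(x_{a'_i(1)},\dots,x_{a'_i(n)}),\tag{2}
$$

where $a_i,a_i':[n]\to[2]$ and $a_i(i)\ne a'_i(i)$.

**Fact B.1 ([9]).** *In a finite structure, every nonempty relation preserved by all polymorphisms is definable from the given relations and equality by conjunction and existential quantification.*

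**Fact B.2 ([22] and [6]; see also [7]).** *Suppose that a finite structure includes all singleton unary relations and has no Taylor polymorphism. Then it has disjoint nonempty subsets $B_0,B_1$ on which every polymorphism acts as a projection. That is, for each $n$-ary polymorphism $t$ there is an $i$ such that $t(B_{b_1}\times\dots\times B_{b_n})\subseteq B_{b_i}$ for all $b\in\{0,1\}^n$.*

A monotone operation $t$ on a poset is *sub-Taylor* if $t(x,\dots,x)\ge x$ and, for each $i$, there are $a_i,a'_i$ as above and a monotone binary operation $s_i$ such that both sides of (2) are at least $s_i(x_1,x_2)$.

**Fact B.3 ([13, Theorem 3.2]).** *The geometric realization of a finite poset with a sub-Taylor operation has trivial homotopy groups in all positive dimensions.*

If the realization is also connected, it is contractible by Whitehead's theorem. Each of its continuous self-maps then has a fixed point, by Lefschetz's theorem [13, Theorem 2.5].

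**Fact B.4 (see [19]).** *There is a deterministic Turing machine such that every recursively enumerable set containing all the words it accepts, and none that it rejects, is $\Sigma_1^0$-complete.*

Any machine whose accepted and rejected sets are effectively inseparable has this property.

## Appendix C. Proofs for Section 3: Coherent signatures

**Proof of Lemma 3.1.** If the $\eta_s$ exist, then $\pi_{st}=\eta_t^{-1}\eta_s$, so products along closed walks cancel. Conversely, suppose that $G_\beta$ is coherent. Choose a base symbol in each component, and let $\eta_s$ be the product of a walk from $s$ to the base. Coherence makes it independent of the walk, so $\eta_s=\eta_t\pi_{st}$. This equation says that children compared by Definition 2.2 are moved to the same position, which gives the last assertion. ∎

**Proof of Proposition 3.2.** Straightening is a bijection on trees, and it preserves rationality and finiteness in both directions.

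*(1)* For each tag $X$, guess a minimal sort $s_X$ with ${\preceq}(s_X,\mathit{Sort}(X))\ge\beta$, and renumber the edges leaving $X$ by $\eta_{s_X}$. Let $X_1,X_2$ be the two roots. By Lemma 3.1, we must find rational trees $X:[k]^*\to\Sigma$ such that:

- $X(\varepsilon)=s_X$;
- $X(iw)=Y(w)$ for all $w$, whenever edge $i$ leads from $X$ to $Y$;
- $X_1(w)$ and $X_2(w)$ are adjacent for all $w$.

Consider the vectors $v$ that assign a symbol to each tag, with $v(X_1)$ adjacent to $v(X_2)$. Call $v'$ an *$i$-successor* of $v$ if $v'(X)=v(Y)$ whenever edge $i$ leads from $X$ to $Y$. Let $\Omega$ be the greatest set of such vectors in which each member has an $i$-successor for every $i$. It can be computed by elimination in exponential time.

Given a solution, the vectors $v_w=(X(w))_X$ all belong to $\Omega$, so $(s_X)_X\in\Omega$. Conversely, suppose that $v_\varepsilon=(s_X)_X\in\Omega$. Choose successor functions $\mathit{succ}_i$ on $\Omega$, and put $v_{iw}=\mathit{succ}_i(v_w)$ and $X(w)=v_w(X)$. These trees satisfy the three conditions. They are computed by an automaton reading $w$ backwards, so they are rational, since regular languages are closed under reversal. Trying all guesses gives the EXPTIME bound.

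For a similarity, adjacency means lying in the same component. After the guess, replace each symbol by its component and unify the two graphs over rational trees, in polynomial time. Unifiability is clearly necessary. It is also sufficient: fill each missing edge with the corresponding subtree of a rational ground unifier, using a fixed representative for each component. This gives the NP bound.

*(2)* Straighten the two terms. Introduce a variable for each nonvariable subterm, with a defining equation $X=s(Y_1,\dots,Y_l)$. Let $X_1,X_2$ name the two terms, and let $m$ be the total number of variables.

Replace symbols by their components, and compute a most general finite unifier $\theta$ of the defining equations and $X_1=X_2$, as a directed acyclic graph. Every solution maps to an instance of $\theta$, so we reject if $\theta$ does not exist.

A *labeling* chooses a symbol $X(w)$ in the component at position $w$ of $\theta(X)$. It sets $X(w)=*$ if that position is absent or holds a variable. In particular $X(w)=*$ for $|w|\ge m$. A labeling is *good* if:

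- $X(\varepsilon)=s$ and $X(iw)=Y_i(w)$ for each defining equation, all $i\in[l]$ and all $w$;
- $X_1(w)$ and $X_2(w)$ are adjacent or both $*$, for all $w$.

A solution restricts to a good labeling. A good labeling gives a solution when a fixed constant is placed at the variable positions of each $\theta(X)$.

These conditions link the vector $(X(w))_X$ only to the vectors $(X(iw))_X$. An alternating machine can thus guess the vectors existentially and choose the letters $i$ universally, for $m$ rounds. It runs in polynomial time, which gives the PSPACE bound.

For a similarity the second condition is automatic, and the first can always be met by copying. So the existence of $\theta$ decides the problem. ∎

## Appendix D. Proofs for Section 4: Frames and Boolean gadgets

**Proof of Lemma 4.2.** *Deleting a symbol.* Suppose that $x$ dominates $s$ in $C'$. Put $\hat s=x$ and $\xi_s=\pi_{sx}$. For every other symbol put $\hat t=t$ and $\xi_t=\mathrm{id}$. By Definition 4.1, if $t,u$ are adjacent then so are $\hat t,\hat u$, and

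$$
\pi_{\hat t\hat u}\,\xi_t=\xi_u\,\pi_{tu}.\tag{3}
$$

So walks map to walks avoiding $s$, and the product of a closed walk changes only by conjugation. Hence $C'\setminus\{s\}$ is connected and incoherent if $C'$ is.

Now transform a tree by replacing each label $t$ with $\hat t$ and moving child $i$ to position $\xi_t(i)$. By (3), this preserves closeness. It also preserves finiteness and rationality, and it commutes with all symbols other than $s$. Therefore a system has a finite or rational solution over $\Sigma_0$ exactly when it has one over $\Sigma_1=C\cup\{\mathit{nil},[\cdot,\cdot]\}$.

*Removing the new symbols.* Using $[\cdot,\cdot]$, combine the system into one equation $t\approx t'$. Call a tree over $\Sigma$ *live* if its root lies in $C$. Fix $c\in C$ and a tree $D$ that is not live. In case (1), take a constant. In case (2), take the infinite tree labeled everywhere by one sort $d\notin C$. Define

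$$
u(V)=c(V,D,\dots,D),\qquad\mathit{box}_j(V)=u^j\Big(c\big(u(u(V)),\,u(D),\,D,\dots,D\big)\Big).
$$

Encode terms and trees over $\Sigma_1$ by leaving variables unchanged and setting

$$
\begin{aligned}
\mathit{enc}(\mathit{nil})&=D,\\
\mathit{enc}([V_1,V_2])&=c\big(\mathit{box}_1(\mathit{enc}\,V_1),\mathit{box}_2(\mathit{enc}\,V_2),D,\dots,D\big),\\
\mathit{enc}(s(V_1,\dots,V_k))&=s\big(\mathit{box}_0(\mathit{enc}\,V_1),\dots,\mathit{box}_0(\mathit{enc}\,V_k)\big).
\end{aligned}
$$

Encoding preserves closeness and rationality, and in case (1) it preserves finiteness. So a solution of $t\approx t'$ gives one of $\mathit{enc}(t)\approx\mathit{enc}(t')$.

For the converse we decode arbitrary trees over $\Sigma$. If $T$ is live and has exactly one live child, let ${\downarrow}T$ be that child. Otherwise let ${\downarrow}T=D$. Say that $T$ has *key* $j$ if ${\downarrow}^jT$ is live and has exactly two live children, exactly one of which, say $U$, has a live child. In that case put $T^\bullet={\downarrow}{\downarrow}U$.

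A tree has at most one key. The tree $T=\mathit{box}_j(V)$ has key $j$, and $T^\bullet$ is $V$ if $V$ is live and $D$ otherwise. For $T=s(T_1,T_2,\dots)$, define $\mathit{dec}(T)$ to be:

- $s(\mathit{dec}\,T_1^\bullet,\dots,\mathit{dec}\,T_k^\bullet)$, if $T$ is live and all its children have key $0$;
- $[\mathit{dec}\,T_i^\bullet,\mathit{dec}\,T_j^\bullet]$, if $T$ is live, $T_i$ is its only child with key $1$, and $T_j$ is its only child with key $2$;
- $\mathit{nil}$ otherwise.

Closeness preserves liveness and matches children bijectively. Hence $T\approx U$ implies ${\downarrow}T\approx{\downarrow}U$. It also implies that $T$ and $U$ have the same key, if any, and that $T^\bullet\approx U^\bullet$. So $\mathit{dec}$ preserves closeness, and it clearly preserves finiteness and rationality.

By induction on $t$, we have $\mathit{dec}(\mathit{enc}(t)\sigma)=t\,(\mathit{dec}\circ\sigma)$ for every $\sigma$. Thus solutions of the encoded equation decode to solutions of $t\approx t'$. This proves (1).

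The last identity remains true when the occurrences of $D$ in $\mathit{enc}(t)$ are replaced by arbitrary trees that are not live. For (2), turn $\mathit{enc}(t)$ and $\mathit{enc}(t')$ into OSF terms as follows. Each variable becomes a tag of sort $\top$, each occurrence of $D$ becomes a fresh tag of sort $d$, and every other node becomes a fresh tag sorted by its label. The resulting terms are normal and acyclic. They have no common tags, because the system is separated. Their denotations are $1$ on their instances and $0$ elsewhere, since they use only $\top$ and minimal sorts. The same argument therefore proves (2). ∎

**Proof of Lemma 4.5.** (1) The neighbor with symbol $t$ is $(t,\alpha\pi_{ts})$.

(2) Let $h=(s,\alpha)$. Since $h\in N(h')$, we have $h'=(x,\alpha\pi_{xs})$ for some $x$ adjacent to $s$. For each $t$ adjacent to $s$, the frame $(t,\alpha\pi_{ts})$ is adjacent to $h'$. Hence $t$ is adjacent to $x$, and $\alpha\pi_{xs}=\alpha\pi_{ts}\pi_{xt}$, which is equivalent to $\pi_{xt}\pi_{sx}=\pi_{st}$. No symbol of $C_0$ is dominated, so $x=s$ and $h'=h$.

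(3) Left multiplication by any permutation is an automorphism of the graph of all frames. The permutations that map the component $H$ onto itself form a group, namely $\{\alpha:(s_0,\alpha)\in H\}$. A closed walk at $s_0$ with product $\pi\neq\mathrm{id}$ lifts to a walk from $h_0$ to $(s_0,\pi^{-1})$. So the group is nontrivial, and it has an element of prime order. ∎

**Proof of Theorem 4.7.** Consider the structure on $H$ whose relations are all singletons and the $|H|$-ary relation

$$
E=\{(h_1,\dots,h_{|H|}):\text{the }h_i\text{ have a common neighbor}\}.
$$

We first show that it has no Taylor polymorphism.

Let $K$ be the simplicial complex whose faces are the nonempty subsets of the sets $N(h)$. It is connected, since $H$ is. Suppose that $t$ is an $n$-ary Taylor polymorphism, and let $F_1,\dots,F_n$ be faces. List the elements of $t(F_1\times\dots\times F_n)$ as an $|H|$-tuple, with repetitions, and choose a preimage for each entry. This exhibits the tuple as the image under $t$ of $n$ tuples of $E$. Hence $t(F_1\times\dots\times F_n)$ is a face.

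We obtain a monotone operation on the poset of faces, and $t(F\times\dots\times F)\supseteq F$. Let $s_i(F_1,F_2)$ be the set of common values of the two sides of (2), for $x_1\in F_1$ and $x_2\in F_2$. These operations witness that the operation on faces is sub-Taylor.

The poset of faces and $K$ have homeomorphic realizations. By Fact B.3, the simplicial automorphism $\gamma$ has a fixed point, so it maps some face onto itself. The frames of a face have distinct symbols by Lemma 4.5(1), and $\gamma$ preserves symbols. So $\gamma$ fixes a frame, which is impossible because $\gamma\ne\mathrm{id}$.

Fact B.2 now gives $B_0$ and $B_1$. Given $\rho$, put

$$
\rho'=(\rho\times\{0\})\cup(\{0,1\}^n\times\{1\}).
$$

All polymorphisms preserve $\widehat{\rho'}$, so Fact B.1 provides a formula defining it. Remove the equalities from this formula by identifying variables. No coordinate of $\widehat{\rho'}$ is constant, and no two coordinates are always equal. Hence the free variables remain distinct, and none occurs in a singleton constraint.

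Take the variables as left vertices and the singleton constraints as pins. Replace each $E$-constraint by a right vertex joined to its arguments. Pin the last free variable to an element of $B_0$, and take the others as ports. The colorings now restrict to $\widehat\rho$.

Finally, join every left vertex to a new pinned vertex by a path of length $2|H|$. As $H$ is connected and reflexive, each coloring extends along these paths. ∎

## Appendix E. Proofs for Section 5: Rigid arrays

The markers have four properties.

- **(M1)** If $g'\in N(g)$, then $M_a(g)\approx M_a(g')$.
- **(M2)** A tree close to $M_a(g')$ for all $g'\in N(g)$ equals $M_a(g)$.
- **(M3)** If $a\ne a'$, no tree is close to both $M_a(g)$ and $M_{a'}(g)$.
- **(M4)** $M_{\gamma a}(\gamma g)=M_a(g)$.

Properties (M1) and (M4) follow from the definition, and (M2) follows from Lemma 4.5(2). For (M3), markers of different orbits have different first components. Distinct markers of one orbit contain distinct frames with the same symbol, and these have no common neighbor by Lemma 4.5(1).

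**Proof of Lemma 5.2.** We have $T=[\langle l\rangle,T']$, with $l$ adjacent to every $l_j$. Let $x$ be the root of $T'$. Since some $h_j$ equals $h$, there is a frame $h^*=(x,\alpha^*)$ in $N(h)$.

Let $h'=(t,\alpha')\in N(h)$. Compare $T$ with a given node whose pair is $(h,g)$, and with one whose pair is $(h',g)$. The second comparison shows that $x$ is adjacent to $t$. The two together show that the first component of the $i$-th child of $T'$ is close to both

$$
M_{\alpha^*(i)}(g)\qquad\text{and}\qquad M_{\alpha'\pi_{xt}(i)}(g).
$$

By (M3), $\alpha^*=\alpha'\pi_{xt}$, so $h'\in N(h^*)$. Thus $N(h)\subseteq N(h^*)$, and $h^*=h$ by Lemma 4.5(2).

We can therefore write $T'=h\{[Z_1,T_1],\dots,[Z_k,T_k]\}$. By (1), $Z_a\approx M_a(g_j)$ and $T_a\approx V^j_a$ for all $a$ and $j$. By (M2), $Z_a=M_a(g)$. ∎

**Proof of Lemma 5.4.** (1) Consider two nodes whose pairs $(h,g)$ are adjacent. By equation (1) and (M1), they are close exactly when their frames $l$ are adjacent and their corresponding subtrees $V_a$ are close. Apply this at every address.

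(2) Fix $w\in W$ and write $r(e(w))=(h,g)$. As $r'$ ranges over the neighbors of $r$, the pair $r'(e(w))$ ranges over $N(h)\times N(g)$. So Lemma 5.2 applies at the root, and its conclusion supplies the hypothesis at the children. Continue by induction on the address. At an address just outside $W$, the subtree is close to $\mathit{nil}$ and hence equals it.

(3) For a power $\zeta$ of $\gamma$, property (M4) gives

$$
\mathit{node}(l,\zeta h,\zeta g;V_1,\dots,V_k)=\mathit{node}(l,h,g;V_{\zeta(1)},\dots,V_{\zeta(k)}).
$$

Let $T'_w$ be the trees defining $\mathit{Arr}(r_j,\lambda\circ\tau_j)$. For $w\in W$, taking $\zeta=\gamma^{-e_j(w)}$ yields

$$
T'_w=\mathit{node}\big(\lambda(\tau_jw),h_0,h_0;T'_{w\zeta(1)},\dots,T'_{w\zeta(k)}\big).
$$

Moreover, $\tau_j(w\,\zeta(a))=\tau_j(w)\,a$. Hence the trees $T_v=T'_{\tau_j^{-1}(v)}$ satisfy the equations defining $\mathit{Arr}(r_0,\lambda)$, which have only one solution. ∎

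**Proof of Lemma 5.5.** By a product construction, take a deterministic automaton whose state $q$ after reading $w\in W$ determines $b_q=b(w)$ and $e_q=e(w)$. Words outside $W$ lead to a special sink. Write $qa$ for the successor of $q$ under the letter $a$.

For every state $q$, layout $r$ and map $\mu:\{0,1\}\to H$, introduce a left variable $X_{q,r,\mu}$ and a right variable $Y_{q,r,\mu}$. Define

$$
t^X_{q,r,\mu}=\mathit{node}\big(\mu(b_q),r(e_q);X_{q1,r,\mu},\dots,X_{qk,r,\mu}\big),
$$

except that this term is $\mathit{nil}$ when $q$ is the sink. Define $t^Y_{q,r,\mu}$ likewise. For each $q$ and all coordinatewise adjacent $(r,\mu)$ and $(r',\mu')$, include the equations

$$
X_{q,r,\mu}\approx t^Y_{q,r',\mu'},\qquad t^X_{q,r',\mu'}\approx Y_{q,r,\mu}.
$$

This system is separated and has polynomial size.

The exact equations $X_{q,r,\mu}=Y_{q,r,\mu}=t^X_{q,r,\mu}$ have a unique solution. It is rational, it is finite in the finite case, and its value at the initial state is $\mathit{Arr}(r,\mu\circ b)$. By the argument for Lemma 5.4(1), it solves our system. We show that there is no other solution.

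Call every tree *$0$-correct* for $(q,r,\mu)$. Call a tree *$(n+1)$-correct* for $(q,r,\mu)$ if it is obtained from $t^X_{q,r,\mu}$ by replacing each variable occurrence with a tree that is $n$-correct for the index of that variable.

*Claim.* Suppose that, for every $(r',\mu')$ adjacent to $(r,\mu)$, the tree $T$ is close to an $n$-correct tree for $(q,r',\mu')$. Then $T$ is $n$-correct for $(q,r,\mu)$.

We use induction on $n$. The claim is immediate if $n=0$ or $q$ is the sink. Otherwise Lemma 5.2 gives $T=\mathit{node}(l,r(e_q);T_1,\dots,T_k)$ with $N(\mu(b_q))\subseteq N(l)$. So $l=\mu(b_q)$ by Lemma 4.5(2). Lemma 5.2 also shows that the induction hypothesis applies to each $T_a$, which proves the claim.

Now take any solution. If all variables have $n$-correct values, then the terms $t^X$ and $t^Y$ have $(n+1)$-correct values. By the claim, so do the variables. They are thus $n$-correct for every $n$, which determines them. ∎

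**Proof of Proposition 5.6.** Take a gadget for $\rho$ from Theorem 4.7, with ports $v_1,\dots,v_n$. For each layout $r$ and vertex $v$, introduce a variable $Z_{r,v}$. If $v$ is pinned to $l$, let $Z_{r,v}$ be the parameter with layout $r$ and constant content $l$, using Lemma 5.5. For each edge from a left vertex $v$ to a right vertex $v'$, and all adjacent $r,r'$, include

$$
Z_{r,v}\approx Z_{r',v'}.
$$

Put $X_i=Z_{r^i,v_i}$.

Consider a solution. By Lemma 5.4(2) and induction on the distance from $v$ to a pin, each $Z_{r,v}$ is an array $\mathit{Arr}(r,\lambda_{r,v})$. Put $\varphi(v_i)=r^i$, and $\varphi(v)=r^1$ for all other vertices. The values of $\varphi$ are pairwise adjacent. So, by Lemma 5.4(1), the map $v\mapsto\lambda_{\varphi(v),v}(w)$ is a coloring for every $w\in W$. Its restriction to the ports lies in $\widehat\rho$, as required.

Conversely, fix one coloring extending each tuple of $\widehat\rho$. Given suitable values of the $X_i$, let $\lambda_v(w)$ be the color of $v$ in the coloring chosen for their contents at $w$. By Lemma 5.4(1), the values $Z_{r,v}=\mathit{Arr}(r,\lambda_v)$ form a solution. They are finite in the finite case. Each $\lambda_v$ is a pointwise function of the given contents, so it is regular if they are. ∎

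**Proof of Corollary 5.7.** Choose a walk of layouts $r_j=r^0,r^1,\dots,r^n=r_0$ and left variables $X=Z_0,Z_1,\dots,Z_n=Y$. By Proposition 5.6, applied to equality of bits, we can require that $Z_i$ in layout $r^i$ and $Z_{i+1}$ in layout $r^{i+1}$ store the same function.

By Lemma 5.4(3), $X$ stores $b\circ\tau_j$ in layout $r_j$ exactly when it stores $b$ in layout $r_0$. This gives the required meaning.

If $X=\mathit{Arr}(r_0,\lambda)$, the intermediate variables can be given the content $\lambda\circ\tau_j$. It is regular when $\lambda$ is, because $\tau_j$ is computed by a finite transducer. ∎

## Appendix F. Proofs for Section 6: The dichotomy

**Proof of Proposition 6.1.** *Computation tables.* Let $\mathcal M$ be a deterministic machine with one tape, whose cells are numbered from $1$. We may assume that it never moves left of cell $1$, and that it enters its accepting or rejecting state at cell $1$ and then stays there. A *cell content* is a tape symbol, possibly paired with a state. The next content of a cell is a fixed function $\mathit{next}$ of the contents of that cell and its two neighbors.

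Let $\omega$ be an input of length $m\ge1$, and let $\Lambda$ be a set of tape symbols. A *table of side* $N\ge m$ assigns a triple $t(x,y)$ of cell contents to each $0\le x,y<N$, subject to the following conditions.

- For $x<N-1$, the last two entries of $t(x,y)$ are the first two of $t(x+1,y)$.
- For $y<N-1$, the middle entry of $t(x,y+1)$ is $\mathit{next}(t(x,y))$.
- The first entry of $t(0,y)$ and the last entry of $t(N-1,y)$ are blank.
- The middle entries of row $0$ spell $\omega$, with the initial state on its first letter, followed by symbols of $\Lambda$.

The middle entries of row $y$ then show cells $1,\dots,N$ at time $y$, as long as the head has stayed within them. Once the head leaves, no later row contains a state. The *outcome* of the table is the middle entry of $t(0,N-1)$.

*Tables as systems.* Fix a condition on outcomes, and a set of *active* levels $n$, each satisfying $p^n\ge m$. An address is *active* if it consists of $2n$ digits for an active $n$. It then represents a point $(x,y)$ of a square of side $N=p^n$.

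Encode triples by $q$ bits. Take left variables $X_1,\dots,X_q$ that store these bits in layout $r_0$. By Corollary 5.7, add $2q$ variables that store their compositions with $\tau_1$ and $\tau_2$. Add also parameters in layout $r_0$ whose bits specify:

- whether the address is active;
- whether $x=0$, whether $x=N-1$, whether $y=0$, and whether $y=N-1$;
- whether $x<m$ and, if so, the $(x+1)$-st letter of $\omega$.

Let $\rho$ be the following relation on all these bits. It imposes nothing at an inactive address. At an active address it requires a valid code and the table conditions at $(x,y)$, and at $(0,N-1)$ it also requires the outcome condition. This relation is nonempty and does not depend on $\omega$. Impose it by Proposition 5.6.

The result is a separated system $S_\omega$. Every solution gives a table with a permitted outcome at each active level. Conversely, suppose that such tables are given. Represent the two bits by fixed elements of $B_0$ and $B_1$, and use zeros at inactive addresses. This yields a solution of $S_\omega$. It is finite in the finite case, and it is rational if the stored bits are regular.

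*Rational solutions.* Take $\mathcal M$ from Fact B.4, with inputs coded as nonempty words. Let $W=[k]^*$ and $\Lambda=\{\text{blank}\}$. Make all levels with $p^n\ge m$ active, and require that the outcome is not rejecting. The parameter bits are regular, and their automata can be computed from $\omega$. There is exactly one table of each side $N\ge m$.

If $\mathcal M$ rejects $\omega$, all sufficiently large tables have a rejecting outcome. So $S_\omega$ has no solution.

If $\mathcal M$ accepts $\omega$, no table has a rejecting outcome. Moreover, the computation becomes stationary and uses finitely many cells. So there is a bound $z$ such that, in all sufficiently large tables, $t(x,y)$ is one fixed function of $\min(x,z)$ and $\min(y,z)$. A finite automaton computes these two numbers from the address, and the smaller tables occupy only finitely many addresses. The stored bits are therefore regular, and $S_\omega$ has a rational solution.

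Rational solutions can be enumerated and checked, because closeness of two rational trees is a greatest fixed point over finitely many pairs of subtrees. So the set of $\omega$ for which $S_\omega$ has a rational solution is recursively enumerable. By Fact B.4, it is $\Sigma^0_1$-complete.

*Finite solutions.* By padding, choose a NEXPTIME-complete language in $\mathrm{NTIME}(2^m)$. It has a deterministic one-tape verifier $\mathcal M$ that reads a certificate, over some alphabet $\Lambda$, written after the input. For some integer $z\ge1$, each member of length $m$ is accepted on some certificate within $2^{zm}$ steps. No nonmember is accepted on any certificate.

Make $n=zm+1$ the only active level, set $L=2n$, and require an accepting outcome. Then $S_\omega$ has a finite solution exactly when $\omega$ is in the language.

The parameter bits have automata of polynomial size. It suffices to remember the length read, the value of $x$ so far capped at $m$, and a constant number of flags. Apart from the definitions of its parameters, $S_\omega$ has constant size. By Lemma 5.5, the reduction takes polynomial time. ∎

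**Proof of Theorem 6.2.** Part (1) is Proposition 3.2(1). In part (2), hardness follows from Proposition 6.1 and Lemma 4.2(2). For membership in $\Sigma^0_1$, enumerate pairs of rational trees and check their closeness and the two denotations. ∎

**Proof of Corollary 6.3.** A cut of a similarity is a disjoint union of cliques, so $G_\beta$ is disconnected exactly when $\beta>\nu$. Theorem 6.2 covers $\nu<\beta\le\kappa$, and Proposition 3.2(1) covers $\beta>\kappa$.

If $\beta\le\nu$, all trees are close. The terms are then $\beta$-unifiable exactly when, for each tag $X$, some minimal sort $s$ satisfies ${\preceq}(s,\mathit{Sort}(X))\ge\beta$. This can be checked in polynomial time. ∎

**Proof of Theorem 6.4.** Part (1) is Proposition 3.2(2). In part (2), hardness follows from Proposition 6.1 and Lemma 4.2(1).

For membership, let $\sigma$ be a solution, and let $m$ be the total number of subterm occurrences in $t_1$ and $t_2$. Let $I$ be the set of heights of the trees $t\sigma$, as $t$ ranges over these subterms. Prune a finite tree from the root downwards: replace a subtree by a fixed constant if its original height is not in $I$, and otherwise keep its root and prune its children.

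Close finite trees have equal heights, so pruning preserves closeness. By the choice of $I$, pruning $t_i\sigma$ gives $t_i\sigma'$, where $\sigma'$ assigns the pruned values. So $\sigma'$ is a solution.

Original heights strictly decrease along a branch, and $|I|\le m$. Hence the values of $\sigma'$ have height at most $m$. Such a solution can be guessed and checked in exponential time. ∎
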